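# Approximate Functional Equivalence in Attention: The Precision Needed to Identify Separated Heads

Claude

*Autonomous unpublished manuscript*

## Abstract

Two generic attention layers with rotary positional encoding (RoPE) compute the same function only if their weights differ by an explicit symmetry. We determine how far this result extends to layers that agree approximately. Consider layers with at most $h$ normalized heads, where any two heads of a layer are at least $\delta$ apart. We prove that identifying the heads takes, in the worst case,
$$\exp\Big(\Theta\big(\sqrt{\log h\cdot\log(1/\delta)}\big)\Big)$$
**bits** of output precision. For the lower bound, we construct two well-conditioned RoPE layers whose heads are all far from one another, yet whose outputs agree to this many bits at every sequence length. Thus no polynomial or quasi-polynomial stability theorem holds, even at constant separation. For the matching upper bound, we show that this precision suffices on three Gaussian tokens. The main tool is a sharp bound on how well one left and one right matrix–vector product distinguish the members of a separated family of matrices.

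## 1. Introduction

A theorem on functional equivalence starts from two networks that are exactly equal. Distillation, model extraction and weight matching deal with networks that are at best nearly equal. To use such a theorem in these settings, one needs to know how close two functions must be before their parameters are forced to be close.

**Functional Equivalence.** Tran et al. (2025) characterized the equivalent parameterizations of vanilla multihead attention. Tran et al. (2026) proved that heads with relative positional encodings are linearly independent, and deduced the full symmetry group of attention with RoPE. Konda (2026b) extended identifiability to complete LLaMA-style decoders, and showed that a head can be isolated algebraically once it sees three positions. He also found that the heads of released models are separated by margins of order one. All of these theorems assume exact equality, and Konda explicitly leaves stability untreated.

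**Stability and Recovery.** Konda (2026a) quantified the loss of observability with depth in single-head stacks. Kim & Kim (2026) recovered a multihead layer from queries and studied local stability. In their experiments, rounding the outputs defeats recovery as the number of heads grows. Chen & Li (2024) gave a learning algorithm under non-degeneracy assumptions, together with computational lower bounds. To our knowledge, the worst-case dependence of the required precision on the number of separated heads has not been determined.

**Mixtures and Matrix Sketches.** We borrow ideas from two other areas. Regev & Vijayaraghavan (2017) used pigeonhole moment matching to construct separated Gaussian mixtures that are hard to distinguish. Huang & Kakade (2015) recovered separated point sources from random Fourier coefficients. Amsel et al. (2025) showed that $\tilde\Theta(\sqrt{\log h})$ adaptive two-sided matrix–vector products are needed to learn a matrix from a family of size $h$. Their hard family is a net of square matrices, as is ours. Our sketching problem is different, since we have one non-adaptive product on each side and count its digits. We also use the randomized range-finding idea described by Halko et al. (2011).

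**Contribution.** We prove a lower bound on the precision needed in any quantitative version of the theorem of Tran et al. (2026), and a quantitative version that matches it up to the constant in the exponent. The paper is organized as follows:

1. In Section 2, we recall the exact theorem and define distances between heads and between layers.
2. In Section 3, we present nearly equivalent RoPE layers that no symmetry can align.
3. In Section 4, we present the matching stability theorem and the sketching theorem behind it.

Complete proofs are in the Appendix.

## 2. Parameter Space and Separation of Heads

**Multihead Attention.** Tokens are row vectors in $\mathbb R^d$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm. In the general formulation of Tran et al. (2026), a head consists of $d\times d$ matrices $(A^n)_{n\in\mathbb Z}$ and $B$, where $n$ indexes the positional offset. On $\mathbf x=(x_1,\dots,x_L)$, a layer $\theta$ computes
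$$\mathrm{MHA}(\mathbf x;\theta)_m=\sum_i\sum_n \operatorname{softmax}_n\big(x_mA_i^{m-n}x_n^\top\big)\,x_nB_i .$$
Our results hold whether $n$ ranges over all positions or only over $n\le m$. A RoPE head has weights $W^Q,W^K,W^V,W^O\in\mathbb R^{d\times d_h}$ and
$$A^n=W^QR^n(W^K)^\top,\qquad B=W^V(W^O)^\top ,$$
where $R$ is a block-diagonal rotation with distinct angles in $(0,\pi)$. Vanilla attention has $R=I$.

**Symmetry Group.** Let $\mathrm H(d_h)$ be the group of invertible matrices commuting with $R$. The group $G_{\rm RoPE}$ permutes the heads and acts on each of them by
$$(W^Q,W^K,W^V,W^O)\mapsto(W^QU^\top,\ W^KU^{-1},\ W^VV^\top,\ W^OV^{-1}),$$
with $U\in \mathrm H(d_h)$ and $V\in\mathrm{GL}(d_h)$.

**Theorem 2.1** (Tran et al., 2026). *Consider two RoPE layers whose weight matrices have rank $d_h$. In each layer, suppose that the families $(A_i^n)_n$, with $A_i^0$ symmetrized, are pairwise distinct and consist of nonzero matrices. If the layers agree on all inputs of all lengths, then they have equally many heads and differ by an element of $G_{\rm RoPE}$.*

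**Signatures.** The *signature* of a head is
$$S=2^{-1/2}\,[\,A^1\ \ A^2\,]\in\mathbb R^{d\times 2d}.$$
This pair of offsets also appears in Konda (2026b). For a RoPE head of full rank, $(S,B)$ is a complete invariant of the action of $\mathrm H(d_h)\times\mathrm{GL}(d_h)$. Indeed, if two heads share $A^1$, rank factorization gives $\bar W^Q=W^QU$ and $R(\bar W^K)^\top=U^{-1}R(W^K)^\top$ for an invertible $U$. Sharing $A^2$ then forces $UR=RU$. Rank factorization of $B$ supplies the other group element.

We use the following terms.

- A head is *normalized* if $\|A^1\|,\|A^2\|,\|B\|\le1$ and $\mathbb E(xA^0x^\top)^2\le1$ for $x\sim N(0,I_d)$. The logits at offsets $0,1,2$ and the values then have second moments at most one on Gaussian tokens.
- A layer is *$\delta$-separated* if $\|S_i-S_j\|\ge\delta$ for all $i\ne j$.
- Two layers are *$\gamma$-matched* if some bijection $\pi$ between their heads satisfies $\|S_i-\bar S_{\pi(i)}\|<\gamma$ and $\|B_i-\bar B_{\pi(i)}\|<\gamma$ for all $i$.

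**Distance between Functions.** For $L$ independent $N(0,I_d)$ tokens, set
$$D_L(\theta,\bar\theta)=\max_{m\le L}\Big(\mathbb E\,\big|\mathrm{MHA}(\mathbf x;\theta)_m-\mathrm{MHA}(\mathbf x;\bar\theta)_m\big|^2\Big)^{1/2}.$$

Throughout, $\delta_0>0$ is a sufficiently small absolute constant, $0<\delta\le\delta_0$, and $h\ge1/\delta$ is an integer bounding the number of heads. We write
$$\ell=\log(1/\delta),\qquad \Gamma=\exp\sqrt{\ell\log h}.$$

## 3. How Finite Precision Hides Distinct Heads

A query matrix of size $r\times r$ has $r^2$ entries, so there is room for $\delta^{-\Theta(r^2)}$ separated heads. An output token, however, depends on this matrix only through its product with one vector. Up to degree $k$, it therefore involves only $k^{O(r)}$ polynomials in the entries. Comparing these two counts leads to the following result.

**Theorem 3.1.** *There are an absolute constant $c>0$ and an even $d_h\le4\sqrt{\log h/\ell}$ with the following property. For every $d\ge d_h$, there are two RoPE layers $\theta,\bar\theta$, each with the same number $h'\in[1,h]$ of normalized heads, such that:*

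1. *any two of the $2h'$ heads satisfy $\|A^n-\tilde A^n\|\ge\delta$ at every offset $n$;*
2. *all heads share $W^K,W^V,W^O$ and have $\|B\|=1$, and every weight matrix has rank $d_h$ and condition number at most $3$;*
3. *for every length $L$,*
$$D_L(\theta,\bar\theta)\le\exp(-\Gamma^{c}).$$

*The same error bound holds at each position of every input, of any length, whose tokens have norm at most $\Gamma^c$.*

The proof is in Appendix B. It applies to every choice of rotary angles, and also to vanilla attention.

**Remark 3.2.** For fixed $\delta$, the error is eventually smaller than $\exp(-(\log h)^C)$ for every $C$. This is not caused by colliding heads, nearly singular weights or cancelling signs. Signatures are invariant, so no alignment in $G_{\rm RoPE}$ brings a head of one layer closer than $\delta$ to a head of the other.

**Remark 3.3.** Suppose that each sample reveals a Gaussian input and one output token with standard Gaussian noise. The Kullback–Leibler divergence between the two resulting laws is at most $\frac12\exp(-2\Gamma^c)$. By Pinsker's inequality, distinguishing the layers takes a number of samples that exceeds every quasi-polynomial in $h$.

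## 4. Stable Parameter Symmetry of Multihead Attention

### 4.1 The General Formulation

The next theorem applies to all heads $((A^n)_n,B)$ and needs no rank assumption.

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Let $0<\gamma\le1/2$. Let $\theta,\bar\theta$ be $\delta$-separated layers, each with at most $h$ normalized heads, and suppose that every head has $\|B\|\ge\gamma$. If*
$$D_3(\theta,\bar\theta)\le\exp\Big(-\big(\Gamma\log(2d/\gamma)\big)^{C}\Big),$$
*then $\theta$ and $\bar\theta$ are $\gamma$-matched.*

The proof is in Appendix C. We view the difference of the layers as a measure on signatures, and extract its Fourier coefficients from the outputs. With unrestricted frequencies, Gaussian matrices with entries of size $O(\sqrt{\log h}/\delta)$ would resolve separated heads. Attention supplies only rank-one frequencies, and the following theorem controls what they can resolve.

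Call a family of matrices *$\delta$-sparse* if every subfamily of diameter less than $\delta$ has at most two members. The signatures of two $\delta$-separated layers form such a family. For $u=(q,y)$, write
$$u\cdot S=(qS,\ yS^\top).$$

**Theorem 4.2.** *Let $(S_x)_{x\in X}$ be a nonempty $\delta$-sparse family of at most $2h$ real matrices of any common size, with $\|S_x\|\le1$. Let $x$ be uniform in $X$, and let $u$ be an independent standard Gaussian vector. With probability at least $0.95$,*
$$|u\cdot(S_x-S_{x'})|\ge\Gamma^{-C}\quad\text{for every }x'\text{ with }\|S_x-S_{x'}\|\ge\delta/2 ,$$
*where $C$ is an absolute constant.*

A union bound gives only a distance of order $\delta/h$. The improvement, proved in Appendix D, compares neighborhoods across many scales.

### 4.2 The Case of Multihead Attention with RoPE

Consider pairs of $\delta$-separated RoPE layers in dimension $d\le h^2$, each with at most $h$ normalized heads and all $\|B\|=1$. Let $\varepsilon_*(h,\delta)$ be the infimum of $\sup_LD_L$ over the pairs that are not $(\delta/2)$-matched. Theorem 3.1 and Theorem 4.1, with $\gamma=\delta/2$, give the rate stated in the abstract.

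**Corollary 4.3.** *Uniformly for $\delta\le\delta_0$ and $h\ge1/\delta$,*
$$\log\log\frac1{\varepsilon_*(h,\delta)}=\Theta\Big(\sqrt{\log h\cdot\log(1/\delta)}\Big).$$
*The same holds with $D_3$ in place of $\sup_LD_L$.*

**Remark 4.4.** Two tokens do not suffice at any precision. At a position that sees exactly two tokens, two heads differing only in the sign of $W^Q$ sum to $(x_1+x_2)B$, whatever $W^Q$ and $W^K$ are.

## 5. Conclusion

**Conclusion.** For separated heads, approximate equality of attention layers forces the heads to match at a precision of $\exp(\Theta(\sqrt{\log h\log(1/\delta)}))$ bits, and not in general before. Three tokens attain this rate, and longer contexts do not improve it.

**Limitation and Future Work.** The results are asymptotic and concern the worst case. The constants are not optimized, and we make no numerical claim about trained models. We control the invariants $(S,B)$. Passing from these to the individual weight matrices also involves their conditioning and the gaps between rotary angles. The optimal constant in Corollary 4.3 and the corresponding rate for deep networks remain open.

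---

# Appendix

## A. Organization and Standard Facts

Appendix B proves the lower bound. Appendix C derives Theorem 4.1 from Theorem 4.2, which is proved in Appendix D.

The letters $c,C$ denote positive absolute constants that may change from line to line. Since $h\ge1/\delta$, we have $\Gamma\ge1/\delta$ and $\Gamma\ge\log h$. Below, $g$ is a standard Gaussian vector.

**(F1) Gaussian norms.** Let $\Delta\ne0$ have singular values $\sigma_1\ge\sigma_2\ge\cdots$. For every vector $v$ and $\lambda>0$, Gaussian integration gives
$$\mathbb E\,e^{-\lambda|v+g\Delta|^2/2}\le\prod_i(1+\lambda\sigma_i^2)^{-1/2}\le(1+\lambda\|\Delta\|^2)^{-1/2}.$$
Hence $\mathbb P(|v+g\Delta|\le t\|\Delta\|)\le2t$. Also, $\mathbb P(|g\Delta|\ge t\|\Delta\|)\le2e^{-t^2/4}$.

**(F2) Gaussian polynomials** (Janson, 1997). For polynomials in $g$ of bounded degree, any two fixed finite $L^p$ norms are comparable, independently of the dimension. A nonzero polynomial $f$ of degree at most two satisfies $\mathbb P(|f|\ge t\|f\|_{L^2})\le Ce^{-ct}$.

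**(F3) Oscillation.** If $\deg f\le4$, then
$$\big|\mathbb E f(g)e^{\mathbf i\langle\xi,g\rangle}\big|\le4e^{-|\xi|^2/4}\|f\|_{L^2}.$$
Indeed, the Hermite components of the exponential up to degree four have total squared norm $e^{-|\xi|^2}\sum_{n\le4}|\xi|^{2n}/n!\le16e^{-|\xi|^2/2}$.

**(F4) Propagation of smallness.** Let $f$ be a Banach-valued holomorphic function of norm at most $M$ on $|z-z_0|<2r$. Suppose its norm is at most $M\beta$, with $\beta\le1$, on a segment of length at least $r/b$ inside $|z-z_0|\le r$, where $b\ge2$. Then its norm is at most $M\beta^{c/\log b}$ on $|z-z_0|\le r$.

This follows from the two-constants theorem (Ransford, 1995). The Green potential of normalized length on the segment is at most $C\log b$ everywhere and at least $c$ on the smaller disc. So the segment has harmonic measure at least $c/\log b$ there.

**(F5) Uniform convergence** (Vershynin, 2018, Section 8.3). For $m$ independent samples and a class of sets of VC dimension $v$, the expected largest gap between empirical and true probabilities is at most $C\sqrt{v/m}$. Slabs in $\mathbb R^r$ have VC dimension $O(r)$.

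## B. Construction of Nearly Equivalent Layers

*Proof of Theorem 3.1.* Let $r=d_h$ be the least even integer with $r\ge2\sqrt{\log h/\ell}$, and set
$$k=\lfloor h^{1/(4r)}\rfloor-1 .$$
Then $r\le4\sqrt{\log h/\ell}$, so $h^{1/(4r)}\ge\Gamma^{1/16}$. For small $\delta_0$, the integer $k$ is as large as we need, and
$$k\ge\Gamma^{1/17},\qquad r\le\log k,\qquad \log h\le5\log^2k,\qquad k^4\le(k+1)^{2r}\le\sqrt h. \tag{1}$$

**Step 1. Many separated heads.** Let $E$ be a random $r\times r$ matrix with zero diagonal and independent off-diagonal entries uniform in $[-c/\sqrt r,c/\sqrt r]$. For small $c$, the standard norm bound for matrices with independent bounded entries gives $\|E\|_{\rm op}\le1/2$ with probability at least $1/2$.

By the volume formula for a Euclidean ball, $E$ lies in any given Frobenius ball of radius $3\delta\sqrt r$ with probability at most $(C\delta)^{r(r-1)}$. A maximal $3\delta\sqrt r$-separated set of zero-diagonal matrices of operator norm at most $1/2$ therefore has at least
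$$\tfrac12(C\delta)^{-r(r-1)}\ge\delta^{-r^2/4}\ge h$$
members. Choose $h$ of them, $E_1,\dots,E_h$, and set
$$Q_j=\frac{\operatorname{diag}(1,-1,\dots,1,-1)+E_j}{3\sqrt r}.$$
Each $Q_j$ has trace zero, operator norm at most $1/(2\sqrt r)$, and condition number at most $3$. Also $\|Q_i-Q_j\|\ge\delta$ for $i\neq j$.

Let $\iota$ consist of the first $r$ columns of $I_d$. Define head $j$ by
$$W^Q_j=\iota Q_j,\qquad W^K=W^V=\iota,\qquad W^O=\iota/\sqrt r.$$
These heads are normalized and satisfy properties 1 and 2. They depend on a token $x_n$ only through $z_n=x_n\iota\in\mathbb R^r$.

**Step 2. Matching moments.** For multi-indices $|\alpha|\le k$, expand
$$(zQ)^\alpha=\sum_{|\beta|=|\alpha|}p_{\alpha\beta}(Q)\,z^\beta .$$
There are at most $(k+1)^{2r}\le\sqrt h$ coefficients. Every column of $Q_j$ has $\ell_1$ norm at most one, so $|p_{\alpha\beta}(Q_j)|\le1$.

Assign to each $I\subseteq[h]$ the vector $\big(\sum_{j\in I}p_{\alpha\beta}(Q_j)\big)_{\alpha,\beta}$. By (1), these vectors lie in at most $(3he^{k^2})^{\sqrt h}<2^h$ cubes of side $e^{-k^2}$. So two distinct subsets fall in the same cube. Removing their intersection gives disjoint sets $I,\bar I$ with
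$$\Big|\sum_{j\in I}(zQ_j)^\alpha-\sum_{j\in\bar I}(zQ_j)^\alpha\Big|\le(k+1)^re^{-k^2}\qquad(|\alpha|\le k,\ |z|\le1). \tag{2}$$
The coordinate $\alpha=0$ shows that $|I|=|\bar I|$, so both sets are nonempty. They define $\theta$ and $\bar\theta$.

**Step 3. Bounded tokens.** Put $\rho=k^{1/8}$. Fix a position $m$ and any set of visible positions containing $m$, and suppose that $|z_n|\le\rho$ at these positions. Head $j$ outputs $\phi(z_mQ_j)\iota^\top/\sqrt r$, where
$$\phi(w)=\sum_n\operatorname{softmax}_n\big(wR^{m-n}z_n^\top\big)\,z_n .$$
If $|\operatorname{Im}w|\le1/\rho$, every exponential in the softmax has argument in $[-1,1]$. So $\phi$ is holomorphic there and $|\phi|\le\rho/\cos1\le2\rho$, whatever the number of tokens.

Expand $\phi(w)=\sum_\alpha c_\alpha\prod_iT_{\alpha_i}(w_i/\rho)$ in Chebyshev polynomials, and put $\vartheta=k^{-1/3}$. Since $\rho\sqrt r\sinh\vartheta\le1/\rho$, the product of the rescaled Bernstein ellipses with parameter $e^\vartheta$ lies in the region above. Bernstein's coefficient bound (Trefethen, 2013, Chapter 8), applied in each variable, gives
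$$|c_\alpha|\le2^{r+1}\rho\, e^{-\vartheta|\alpha|}.$$
On $[-\rho,\rho]^r$, the terms with $|\alpha|>k$ thus sum to at most
$$2^{r+1}\rho\,(4/\vartheta)^re^{-\vartheta k/2}=\exp\big(O(\log^2k)-k^{2/3}/2\big).$$

The absolute values of the monomial coefficients of $T_n$ sum to at most $3^n$. The remaining terms therefore form a polynomial of degree at most $k$ in $w/\rho$ whose coefficients have total norm $e^{O(k)}$. Apply (2) with $z=z_m/\rho$. The two layer outputs differ by at most
$$e^{O(k)-k^2}+h\exp\big(O(\log^2k)-k^{2/3}/2\big)\le e^{-\sqrt k}. \tag{3}$$

**Step 4. Gaussian tokens of any length.** Fix a head and a position $m$, with logits $s_n$ and attention weights $p_n$. Suppose that $L'\ge1$ other positions are visible, and let $\bar s$ be the mean of their logits. Jensen's inequality gives $p_n\le e^{s_n-\bar s}/L'$ for $n\ne m$.

Given $z_m$, these logits are independent centered Gaussians with a common variance at most $|z_m|^2/(4r)$. Hence
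$$\mathbb E\,e^{2(s_n-\bar s)}\le\mathbb E\,e^{|z_m|^2/(2r)}=(1-1/r)^{-r/2}\le2 .$$
By Cauchy–Schwarz and $p_m\le1$, any nonnegative random variables $Y_n$ satisfy
$$\mathbb E\sum_np_nY_n\le3\max_n\|Y_n\|_{L^2}. \tag{4}$$
This also holds when $L'=0$.

Truncate the head as follows. If $|z_m|>\rho$, output zero. Otherwise, mask every token with $|z_n|>\rho$. By convexity, the squared change in the output is at most $\sum_np_nY_n$, where
$$Y_n=(|z_n|+\rho)^2\,\mathbf 1\{\max(|z_n|,|z_m|)>\rho\}.$$
Since $r\le\log k$, Gaussian concentration gives $\|Y_n\|_{L^2}\le e^{-c\rho^2}$. The truncated layers satisfy (3), so (4) yields
$$D_L\le e^{-\sqrt k}+Che^{-ck^{1/4}}\le e^{-k^{1/5}}$$
for every $L$. Together with (3) and $k\ge\Gamma^{1/17}$, this proves the theorem. $\square$

## C. Stability of General Multihead Attention

*Proof of Theorem 4.1.* Suppose that the layers are not $\gamma$-matched and that $\varepsilon=D_3(\theta,\bar\theta)\le1$. Steps 1–3 show that a certain moment of their difference is large. Steps 4 and 5 bound this moment in terms of $\varepsilon$.

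Let $K=(\Gamma\log(2d/\gamma))^{C_0}$. Choose the absolute constant $C_0$ so that $K$ is sufficiently large, $h,d,1/\gamma\le e^K$, and the distance in Theorem 4.2 is at least $1/K$.

Index the heads of both layers by $j$. Put $V_j=B_j$ for a head of $\theta$, and $V_j=-\bar B_j$ for a head of $\bar\theta$. Write the three Gaussian tokens, in order, as $y_2,y_1,q$. Put $y=(y_1,y_2)$ and $u=(q,y)$. The logits at the last position are
$$s_{j0}=qA_j^0q^\top,\qquad s_{j1}=qA_j^1y_1^\top,\qquad s_{j2}=qA_j^2y_2^\top .$$
Define
$$s_j=qS_jy^\top=\frac{s_{j1}+s_{j2}}{\sqrt2},\qquad v_j=(y_1+y_2)V_j,\qquad M_a=\sum_js_j^a\,v_j .$$
Let $\Omega$ be the event that all $|s_{jn}|$, $|qV_j|$, $|y_1V_j|$ and $|y_2V_j|$ are at most $K^3$. By (F1) and (F2), $\mathbb P(\Omega^c)\le e^{-cK^3}$.

**Step 1. Selecting a head.** Call two distinct heads *partners* if their signatures are less than $\delta/2$ apart. A head $j$ has at most one partner $j'$, which belongs to the other layer. Define
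$$w_j=\begin{cases}\max\{\|S_j-S_{j'}\|,\ \|V_j+V_{j'}\|\}&\text{if }j\text{ has a partner},\\ \|V_j\|&\text{otherwise}.\end{cases}$$
If all $w_j$ were less than $\gamma$, every head would have a partner and the layers would be $\gamma$-matched. So some $w_j\ge\gamma$.

Put $\Lambda=e^{5K}$ and $X_t=\{j:w_j\ge\gamma\Lambda^{-t}\}$. Since $1\le|X_t|\le2h$, some integer $0\le t\le2K$ satisfies $|X_{t+1}|\le2|X_t|$. Apply Theorem 4.2 to $X_{t+1}$ and average over $X_t$. We obtain $i\in X_t$ for which the set
$$G=\big\{u:\ |u\cdot(S_j-S_i)|\ge1/K\text{ for all }j\in X_{t+1}\setminus\{i,i'\}\big\}$$
has Gaussian measure at least $0.9$. Here and below, terms involving $i'$ are omitted if $i$ has no partner. Every $j\notin X_{t+1}$ has $w_j<w_i/\Lambda$.

We distinguish two cases.

- **(a)** If $i$ has a partner and $\|S_i-S_{i'}\|\ge w_i/\sqrt\Lambda$, set $P_j=s_j-s_{i'}$, $\ \zeta=P_iv_i$ and $\sigma=\|S_i-S_{i'}\|\,\|V_i\|$.
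- **(b)** Otherwise, set $P_j=1$, $\ \zeta=v_i+v_{i'}$ and $\sigma=\|V_i+V_{i'}\|=w_i$.

In both cases,
$$\sigma\ge\gamma w_i/\sqrt\Lambda\ge e^{-11K^2},\qquad\|\zeta\|_{L^4}\le C\sigma,\qquad\mathbb P(|\zeta|\ge c\sigma)\ge0.9 . \tag{5}$$
The last bound follows from (F1). In case (a), apply it to $v_i$, to $q(S_i-S_{i'})$, and to $P_i$ conditionally on $q$.

**Step 2. An oscillatory test.** Put $\tau=K^{-3}$ and $k=K^6$. Write $u=\sqrt{1-\tau^2}\,u_0+\tau g$, where $u_0=(q_0,y_0)$ and $g=(g_q,g_y)$ are independent standard Gaussians. Define
$$T=\sum_jT_j,\qquad T_j=\mathbb E\Big[\mathbf 1_G(u_0)\,P_j\,e^{\mathbf ik(s_j-s_i)}\langle v_j,\zeta\rangle\Big].$$
We estimate three groups of terms.

*The selected head and its partner.* By (5), $\mathbb E[\mathbf 1_G(u_0)|\zeta|^2]\ge c\sigma^2$. In case (a), this expectation equals $T_i$, and $T_{i'}=0$. In case (b), it differs from $T_i+T_{i'}$ by at most $Ck\|S_i-S_{i'}\|\sigma\le Ck\sigma^2/\sqrt\Lambda$.

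*Heads outside $X_{t+1}$.* Partners have equal weights, so this group is closed under taking partners. A head without a partner contributes at most $Cw_j\sigma$. For a pair,
$$\big|P_je^{\mathbf iks_j}v_j+P_{j'}e^{\mathbf iks_{j'}}v_{j'}\big|\le|P_j|\,|v_j+v_{j'}|+(1+k|P_j|)\,|s_j-s_{j'}|\,|v_{j'}| ,$$
so Hölder's inequality and (F2) give $|T_j+T_{j'}|\le Ckw_j\sigma$. By (5), the whole group contributes at most
$$\frac{Chkw_i\sigma}{\Lambda}\le\frac{Chk\sigma^2}{\gamma\sqrt\Lambda}\le CK^6e^{-K/2}\sigma^2 .$$

*The other heads in $X_{t+1}$.* Put $\Delta=S_j-S_i$. Split $G$ into the part where $|q_0\Delta|\ge1/(2K)$ and the rest, where $|y_0\Delta^\top|\ge1/(2K)$.

On the first part, $|q\Delta|\ge1/(8K)$ unless $|g_q\Delta|>K^2/8$, which has probability at most $2e^{-cK^4}$. Condition on $u_0$ and $g_q$. The phase $kq\Delta y^\top$ is affine in $g_y$, with frequency $k\tau q\Delta$. Outside the exceptional event, this frequency has norm at least $K^2/8$. The amplitude $P_j\langle v_j,\zeta\rangle$ has degree at most four in $g_y$, and its unconditional $L^2$ norm is at most $C$. By (F3) and Cauchy–Schwarz, this part contributes at most $Ce^{-cK^4}$. On the second part, integrate over $g_q$ instead. Thus $|T_j|\le Ce^{-cK^4}$.

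Adding the three groups and using (5), we obtain
$$|T|\ge c\sigma^2\ge e^{-23K^2}. \tag{6}$$

**Step 3. A large moment.** By Cauchy–Schwarz, $\Omega^c$ contributes at most $e^{-cK^3}$ to $T$. On $\Omega$, we have $|s_j|,|v_j|\le2K^3$, $|P_j|\le4K^3$ and $|\zeta|\le8K^6$.

Put $D=\lfloor K^{10}\rfloor$. On $\Omega$, replacing $e^{\mathbf iks_j}$ by its Taylor polynomial of degree $D-1$ changes it by at most $(2K^9)^D/D!\le e^{-D}$. The sum $\sum_jP_js_j^av_j$ equals $M_{a+1}-s_{i'}M_a$ in case (a), and $M_a$ in case (b). Hence
$$|T|\le CK^9e^{k}\max_{a\le D}\mathbb E[\mathbf 1_\Omega|M_a|]+e^{-cK^3}.$$
Together with (6), this gives
$$\max_{a\le D}\mathbb E[\mathbf 1_\Omega|M_a|]\ge e^{-K^7}. \tag{7}$$

**Step 4. Analytic continuation.** For $t=(t_0,t_1,t_2)\in\mathbb C^3$, consider the following element of $L^1$, where it is defined:
$$\Psi(t)=\mathbf 1_\Omega\sum_j\frac{t_0e^{t_0s_{j0}}q+t_1e^{t_1s_{j1}}y_1+t_2e^{t_2s_{j2}}y_2}{e^{t_0s_{j0}}+e^{t_1s_{j1}}+e^{t_2s_{j2}}}\,V_j .$$
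For positive $t$, the sum is $\sqrt{t_0}$ times the difference of the layers at the last position of the input
$$\big(t_2y_2/\sqrt{t_0},\ \ t_1y_1/\sqrt{t_0},\ \ \sqrt{t_0}\,q\big).$$
The density of $N(0,\nu I_d)$ relative to $N(0,I_d)$ has second moment $(1-(\nu-1)^2)^{-d/2}$ for $|\nu-1|<1$. By Cauchy–Schwarz,
$$\|\Psi(t)\|_{L^1}\le C\varepsilon\qquad\text{for }t\in[1-1/(4d),1]^3 . \tag{8}$$

Let $I=[1-1/(8d),1]$ and fix $t\in I^3$. We claim that $\lambda\mapsto\Psi(\lambda t)$ is holomorphic in the sector $|\operatorname{Im}\lambda|<\operatorname{Re}\lambda$. Divide each numerator and denominator by the exponential with the largest $t_ns_{jn}$. The denominator becomes $1+e^{-\lambda b}+e^{-\lambda b'}$ with $b,b'\ge0$. If $e^{-\lambda b}$ has negative real part, then $b\operatorname{Re}\lambda>\pi/2$, so its modulus is below $1/4$. The denominator therefore has real part at least $1/2$. This proves the claim, and bounds the function by $M=24hK^3$ on the part of the sector with $|\lambda|\le2$.

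By (8), the function has norm at most $M\varepsilon$ for $\lambda\in I$. Apply (F4) successively with centers $(4/5)^n$ and radii $r=(4/5)^n/4$, for $n=0,1,\dots$. The doubled discs lie in the sector. The first application uses $b=2d$. Each later one uses $b=2$ and a real segment in the preceding disc. After $O(\log K)$ applications, we reach $\lambda=1/(4K^3)$ and obtain
$$\|\Psi(t)\|_{L^1}\le M\varepsilon^{K^{-C}}\qquad\text{for }t\in\big(I/(4K^3)\big)^3 .$$

On the polydisc $|t_n|<K^{-3}$, all exponents have modulus at most one on $\Omega$. So $\Psi$ is holomorphic there and bounded by $Ch\le M$. Apply (F4) in each of the three variables, with center $0$, $r=1/(2K^3)$ and $b=16d$. After increasing $C$, the last bound holds for all $|t_n|\le1/(2K^3)$. Cauchy's estimate now gives
$$\|\partial_{t_1}^a\partial_{t_2}^b\Psi(0)\|_{L^1}\le a!\,b!\,(2K^3)^{a+b}M\varepsilon^{K^{-C}} . \tag{9}$$

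**Step 5. Recovering the moments.** Let $Z(s,s')=\log(1+e^s+e^{s'})$ and $\kappa_{ab}=\partial_1^a\partial_2^bZ(0,0)$. At $t_0=0$, the attention weights of $y_1,y_2$ are the partial derivatives of $Z$ at $(t_1s_{j1},t_2s_{j2})$. Therefore
$$\partial_{t_1}^a\partial_{t_2}^b\Psi(0)=\kappa_{ab}\,\mathbf 1_\Omega\sum_j\big(a\,s_{j1}^{a-1}s_{j2}^b\,y_1+b\,s_{j1}^as_{j2}^{b-1}\,y_2\big)V_j . \tag{10}$$

We claim that $3^{a+b}\kappa_{ab}$ is a nonzero integer whenever $a+b\ge1$. The functions $p_1=\partial_1Z$ and $p_2=\partial_2Z$ equal $1/3$ at the origin and satisfy
$$\partial_1p_1=p_1-p_1^2,\qquad\partial_2p_2=p_2-p_2^2,\qquad\partial_1p_2=\partial_2p_1=-p_1p_2 .$$
So $\partial_1^a\partial_2^bZ$ is an integer polynomial in $p_1,p_2$ of degree at most $a+b$, which proves integrality.

For nonvanishing, note that $\partial_n(p_1p_2)=p_1p_2(1-2p_n)$. When $a,b\ge1$, the polynomial is thus congruent to $p_1p_2$ modulo $2$, and $3^{a+b}\kappa_{ab}$ is odd. Next, $\kappa_{10}=1/3$. For $a\ge2$, write $\partial_1^aZ=p_1(1-p_1)F_a(p_1)$, where $\deg F_a\le a-2$ and
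$$F_2=1,\qquad F_{a+1}(p)=(1-2p)F_a(p)+p(1-p)F_a'(p).$$
By induction, $3^{a-2}F_a(1/3)$ is odd, so $\kappa_{a0}\ne0$. The case $a=0$ is symmetric, and the claim follows.

By (10) and the binomial theorem,
$$\sum_{a+b=n}\binom na\,\kappa_{ab}^{-1}\,\partial_{t_1}^a\partial_{t_2}^b\Psi(0)=n\,2^{(n-1)/2}\,\mathbf 1_\Omega M_{n-1}.$$
For $1\le n\le D+1$, the claim and (9) yield
$$\mathbb E[\mathbf 1_\Omega|M_{n-1}|]\le(n+1)!\,(6K^3)^nM\varepsilon^{K^{-C}}\le e^{K^{11}}\varepsilon^{K^{-C}} .$$
Comparison with (7) gives $\varepsilon>\exp(-K^{C+12})$. This contradicts the hypothesis when the constant in Theorem 4.1 is large enough. $\square$

## D. Key Lemmas on Two-Sided Sketches

The first lemma shows that a sparse family is small if its sketches often lie near a short list. The second deduces that a large neighborhood shrinks quickly when the scale is refined. All matrices $S_x$ have norm at most one. Note that $\mathbb E|u\cdot\Delta|^2=2\|\Delta\|^2$.

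### D.1 Families with Short Lists of Sketches

**Lemma D.1.** *Fix $p\in(0,1)$, let $\delta$ be small enough in terms of $p$, and let $a\ge\ell$. Let $(S_x)_{x\in Y}$ be a finite $\delta$-sparse family. Suppose that a random list $\mathcal L$ of at most $e^a$ vectors is jointly distributed with a standard Gaussian $u=(q,y)$, and that*
$$\mathbb P\big(\operatorname{dist}(u\cdot S_x,\mathcal L)\le\delta^4\big)\ge p\qquad\text{for every }x\in Y .$$
*Then $|Y|\le\exp(C_p\,a^2/\ell)$.*

*Proof.* Constants in this proof may depend on $p$. Put $r=\lceil4a/\ell\rceil$.

**Step 1. Reduction to low rank.** Call $x,x'$ *related* if $\Delta=S_x-S_{x'}$ is within $\delta^2$ of a matrix of rank at most $r$. For an unrelated pair, $\sum_{i>r}\sigma_i^2>\delta^4$. With $\lambda=r\delta^{-8}$, we then have
$$\sum_i\log(1+\lambda\sigma_i^2)\ge r\log(1+\delta^{-4}).$$
If $\sigma_r^2\ge\delta^4/r$, the first $r$ terms give this bound. Otherwise, concavity bounds each term with $i>r$ below by $r\delta^{-4}\sigma_i^2\log(1+\delta^{-4})$, and these terms give it. By (F1) and Markov's inequality,
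$$\mathbb P(|q\Delta|\le2\delta^4)\le e^{2r}\delta^{2r}\le\delta^r\le e^{-4a}.$$

Suppose there were $n=\lceil3e^a/p\rceil\le e^{2a}$ pairwise unrelated members. The number of them whose sketches are within $\delta^4$ of $\mathcal L$ is at most $e^a$ plus the number of pairs with $|u\cdot\Delta|\le2\delta^4$. Taking expectations gives $3e^a\le e^a+n^2e^{-4a}\le e^a+1$, which is false.

A maximal pairwise unrelated set thus has at most $e^{2a}$ members. One of them, $x_0$, is related to every member of a set $Y'$ with $|Y'|\ge e^{-2a}|Y|$. For $x\in Y'$, write
$$S_x=S_{x_0}+T_x+E_x,\qquad\operatorname{rank}T_x\le r,\qquad\|E_x\|\le\delta^2 .$$

**Step 2. Reading the row and column spaces from the lists.** Take $m=C_1r$ independent copies $(u_t,\mathcal L_t)$, where $u_t=(q_t,y_t)$ and $C_1$ is a large integer. Fix $x\in Y'$. Let $I$ be the set of indices $t$ with
$$\operatorname{dist}(u_t\cdot S_x,\mathcal L_t)\le\delta^4\quad\text{and}\quad|u_t\cdot E_x|\le2\delta^2/\sqrt p .$$
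Each index belongs to $I$ with probability at least $p/2$. By Hoeffding's inequality and (F5), each of the following events has probability at least $0.9$:

- $|I|\ge pm/4$;
- every unit vector $w$ in the column space of $T_x$ has $|\langle q_t,w\rangle|\le p/20$ for at most $pm/8$ indices $t$;
- the same holds for the vectors $y_t$ and the row space of $T_x$.

Say that $x$ *succeeds* if all three occur. In that case,
$$\sum_{t\in I}\langle q_t,w\rangle^2\ge cm|w|^2\quad\text{for every }w\text{ in the column space of }T_x, \tag{11}$$
and similarly for the row space.

For $t\in I$, choose $(v_t,v_t')\in\mathcal L_t-u_t\cdot S_{x_0}$ within $C\delta^2$ of $(q_tT_x,\,y_tT_x^\top)$. Let $\Pi$ and $\Pi'$ be the orthogonal projections onto the spans of the $v_t$ and of the $v_t'$. Applying (11) to each column of $T_x-T_x\Pi$ gives
$$cm\|T_x-T_x\Pi\|^2\le\sum_{t\in I}|q_tT_x-q_tT_x\Pi|^2\le Cm\delta^4 .$$
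Likewise, $\|T_x-\Pi'T_x\|\le C\delta^2$. Hence $S_x$ is within $C\delta^2\le\delta/8$ of the affine space $\{S_{x_0}+\Pi'Z\Pi\}_Z$, which has dimension at most $m^2$.

**Step 3. Counting.** Fix an outcome of the $m$ copies for which at least half of $Y'$ succeeds. Each affine space is determined by choosing at most one vector from each list, so there are at most $(e^a+1)^m$ of them. The part of the unit ball within $\delta/8$ of one such space is covered by $(17/\delta)^{m^2}$ balls of radius $\delta/4$. Each ball contains at most two members. Therefore
$$|Y|\le4e^{2a}(e^a+1)^m(17/\delta)^{m^2}.$$
Since $m\le Ca/\ell$ and $a\ge\ell$, the lemma follows. $\square$

### D.2 Shrinking of Neighborhoods

In the setting of Theorem 4.2, call $|u\cdot(S_x-S_{x'})|$ the *$u$-distance* between $x$ and $x'$. Let $N_\rho(x,u)\ge1$ be the number of members within $u$-distance $\rho$ of $x$, and put $n_\rho=\log N_\rho$.

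**Lemma D.2.** *There are absolute constants $c_1\in(0,1)$ and $C_2$ such that, for every $0<\rho\le1/2$, with probability at least $0.99$ over $(x,u)$,*
$$n_\rho\le C_2\ell\qquad\text{or}\qquad n_{\rho/\delta}-n_{\rho\delta^5}\ge c_1\sqrt{\ell\,n_\rho}.$$

*Proof.* Put $p=10^{-3}$, $b=2+\sqrt{8/p}$ and $\alpha=n_{\rho/\delta}-n_{\rho\delta^5}$. Write $u=u_0+\rho g$, where $u_0\sim N(0,(1-\rho^2)I)$ and $g$ is an independent standard Gaussian. Define
$$Y_a(u_0)=\big\{x:\ \mathbb P_g\big(\alpha(x,u_0+\rho g)\le a\big)\ge2p\big\}.$$

**Step 1. A deterministic bound.** We claim that, for every $u_0$, every $z\in X$ and every $a\ge\ell$, the set
$$Y=\{x\in Y_a(u_0):\ |u_0\cdot(S_x-S_z)|\le b\rho\}$$
satisfies
$$|Y|\le\exp(C_3a^2/\ell) \tag{12}$$
for an absolute constant $C_3\ge1$.

Let $Y(g)$ consist of the $x\in Y$ with $\alpha(x,u)\le a$ and $u$-distance at most $2b\rho$ from $z$. Since $\mathbb P(|g\cdot(S_x-S_z)|>b)\le8/b^2\le p$, each $x\in Y$ belongs to $Y(g)$ with probability at least $p$.

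Choose a maximal subset of $Y(g)$ with pairwise $u$-distances greater than $2\rho\delta^5$. The $\rho\delta^5$-neighborhoods of its members are disjoint. Since $4b+1\le1/\delta$, they all lie in the $\rho/\delta$-neighborhood of any one member. Taking the member with the smallest $N_{\rho\delta^5}$ shows that the subset has at most $e^a$ members.

Thus the vectors $\rho^{-1}u_0\cdot S_x+g\cdot S_x$, for $x\in Y(g)$, are within $2\delta^5$ of a list of at most $e^a$ vectors. Repeat this with an independent copy $\tilde g$, subtract, and divide by $\sqrt2$. The terms involving $u_0$ cancel. For each $x\in Y$, with probability at least $p^2$, the sketch $2^{-1/2}(g-\tilde g)\cdot S_x$ is within $\delta^4$ of a common list of at most $e^{2a}$ vectors. Lemma D.1 gives (12).

**Step 2. Choosing centers.** Given $u$, scan $X$ in decreasing order of $N_\rho(\cdot,u)$, breaking ties in a fixed way. Declare a point a *center* if its $u$-distance from every earlier center exceeds $2\rho$. Assign to each $x$ a center $z=z(x,u)$ within $u$-distance $2\rho$ and with $N_\rho(z,u)\ge N_\rho(x,u)$. The $\rho$-neighborhoods of the centers are disjoint, so
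$$\sum_{z\text{ a center}}N_\rho(z,u)\le|X| . \tag{13}$$

We can write $u_0=(1-\rho^2)u+\rho\sqrt{1-\rho^2}\,g'$, with $g'$ standard Gaussian and independent of $(x,u)$. By Markov's inequality, the bound
$$|u_0\cdot(S_x-S_z)|\le b\rho \tag{14}$$
fails with probability at most $p$.

**Step 3. Conclusion.** Put $C_2=2C_3$, $c_1=C_2^{-1/2}$ and $a_z=c_1\sqrt{\ell\,n_\rho(z,u)}$. Call a center *large* if $n_\rho(z,u)>C_2\ell$. A large center has $a_z\ge\ell$.

Fix $u_0$ and $g$. By (12), at most $\sqrt{N_\rho(z,u)}\le\delta N_\rho(z,u)$ points assigned to a large center $z$ satisfy both (14) and $x\in Y_{a_z}(u_0)$. By (13), the random point $x$ is of this kind with probability at most $\delta$.

Finally, let $\Phi$ be the conditional distribution function of $\alpha$ given $(x,u_0)$. The event $\Phi(\alpha)<2p$ has probability at most $2p$. Outside this event, $\alpha\le a_z$ implies $x\in Y_{a_z}(u_0)$.

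The three exceptional events have total probability at most $3p+\delta\le0.01$. Outside them, suppose that $n_\rho(x,u)>C_2\ell$. Then the center of $x$ is large and (14) holds, so $x\notin Y_{a_z}(u_0)$. Hence $\alpha>a_z\ge c_1\sqrt{\ell\,n_\rho(x,u)}$. $\square$

### D.3 Proof of Theorem 4.2

**Step 1. Few neighbors remain.** Suppose that $n_\rho>C_2\ell$ and that the second alternative of Lemma D.2 holds. Then
$$\sqrt{n_{\rho/\delta}}-\sqrt{n_{\rho\delta^5}}\ge\frac{c_1}{3}\sqrt\ell . \tag{15}$$
Indeed, if $n_{\rho/\delta}\ge4n_\rho$, the left side is at least $\sqrt{n_\rho}\ge\sqrt\ell$. Otherwise, it is at least $(n_{\rho/\delta}-n_{\rho\delta^5})/(3\sqrt{n_\rho})$.

Take $\rho_t=\delta^{6t}$ for $t=1,\dots,T$. The left sides of (15) at these scales are nonnegative and telescope to at most $\sqrt{\log(2h)}$. Let $\beta=\mathbb P(n_{\rho_T}>C_2\ell)$. Since $n_\rho$ is monotone in $\rho$, taking expectations gives
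$$T(\beta-0.01)\,\frac{c_1}{3}\sqrt\ell\le\sqrt{\log(2h)} .$$
So $T=\lceil C\sqrt{\log h/\ell}\,\rceil$ gives $\beta\le0.02$. For this choice, $\rho_T\ge\Gamma^{-C}$.

**Step 2. Removing the last neighbors.** Put $\tau=\rho_T/(C\sqrt{\log h})$ with $C$ large. Write $u=\sqrt{1-\tau^2}\,u'+\tau g$, with $u'$ and $g$ independent standard Gaussians.

By Step 1, with probability at least $0.98$, at most $\delta^{-C_2}$ points are within $u'$-distance $\rho_T$ of $x$. By (F1) and a union bound, with probability at least $0.99$ we have $\tau|g\cdot(S_x-S_{x'})|\le\rho_T/4$ for all $x'$. On this event, every point at $u'$-distance greater than $\rho_T$ is at $u$-distance at least $\rho_T/4$.

Put $\eta=\tau\delta^{C_2+1}/400$. For each remaining $x'$ with $\|S_x-S_{x'}\|\ge\delta/2$, (F1) gives
$$\mathbb P\big(|u\cdot(S_x-S_{x'})|\le\eta\ \big|\ x,u'\big)\le\frac{4\eta}{\tau\delta}=\frac{\delta^{C_2}}{100}.$$
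A union bound over these points costs at most $0.01$, so the total failure probability is at most $0.04$. Since $\Gamma^{-C}\le\eta\le\rho_T/4$, the theorem follows. $\square$
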